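# Competitive Collaborative Sensing for Energy Breakdown with Monthly Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative sensing estimates the appliance-level consumption of many homes from sub-meters in a few. A sub-meter is paid for once and stays in place, so it is chosen before later seasons are known. We determine the worst-case price of this missing knowledge, up to a constant factor, in the following model. There are $M$ homes with known $r$-dimensional factors, $N$ appliances, and arbitrary positive installation costs of at most $c_{\max}$. Before each month's installation, a forecast specifies a loss. This is a convex, nonincreasing function of the information matrices of the sensors in place that month. The policy is allowed a factor $1+\varepsilon$ of slack in these matrices. Put

$$\rho=\log_2(2N)+\min\Big\{\log_2M,\ \sqrt{r\log_2(2N)}\Big\}.$$

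We give a deterministic policy with accumulated loss at most $(1+\varepsilon)\mathrm{OPT}$ and installation cost $O_\varepsilon(\rho\,\mathrm{OPT}+Nr\,c_{\max})$. Here $\mathrm{OPT}$ is the least cost plus loss of a planner who knows all forecasts in advance. For unit costs, $r\le M$ and $k\le\sqrt M$, we show that $\Theta_\varepsilon(Nr+k\rho)$ sensors are necessary and sufficient, in the worst case, for a deterministic policy to meet monthly accuracy targets that such a planner meets with $k$ sensors. In particular, the competitive ratio is bounded independently of the numbers of homes and months.

## 1 Introduction

An energy breakdown tells a household how much each appliance consumes. Metering every appliance is expensive. Collaborative sensing meters a few <home, appliance> pairs and predicts the others through a low-rank tensor model [2]. Jia, Batra, Wang and Whitehouse [1] asked which pairs to meter. Their algorithm, ActSense, installs sensors on the most uncertain pairs each month, using a seasonal forecast. Their analysis compares error bounds after a single selection. They leave heterogeneous costs, and the division of a budget among months, as open problems.

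We study the question behind their work over the whole horizon: *how much more must a policy spend to be as accurate as a planner who knows every future season?*

Three features make this question hard.

1. Installation is irrevocable, and the best sensor for this month may be useless later.
2. The value of a sensor depends on the other sensors through a matrix inverse.
3. A policy must hedge over both homes and appliances, because one accuracy requirement can couple all appliances.

Known algorithms for online semidefinite covering give fractional solutions with a competitive ratio logarithmic in the number $MN$ of candidates [12]. This bound makes no use of low rank, and it grows with the housing stock.

We determine the optimal ratio under three assumptions. The home factors are known. Each month's loss is a convex, nonincreasing function of the information matrices of the sensors then in place, and it is announced before that month's installation. The policy has a fixed multiplicative slack in information. Our results are as follows.

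- **Upper bound (Theorem 5).** A deterministic policy achieves the ratio $O(\rho)$, with an additive cost of $O(r)$ sensors per appliance. It installs whole sensors, uses each pair at most once, accepts arbitrary costs, and decides how much to spend each month.
- **Lower bounds (Theorem 8).** For unit costs, $r\le M$ and a planner using $k\le\sqrt M$ sensors, both terms are necessary for deterministic policies. The ratio $\Omega(\rho)$ is necessary for randomized policies too. The hard instances use only targets on the root mean square error (RMSE).
- **Value of forecasts (Proposition 7).** If sensors must be chosen before the requirement is announced, the optimal ratio for a known budget and a large housing stock is $\Theta(Nr)$.

For a large housing stock, one month of notice thus reduces the ratio from $Nr$ to order $\sqrt{r\log(2N)}+\log(2N)$.

## 2 Related Work

Tensor models for energy breakdown were developed by Batra et al. [2] and by Zamzam, Yang and Sidiropoulos [3]. These methods take the metered data as given. Active deployment was introduced in [1].

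Choosing measurements for one known criterion is the subject of optimal experimental design. The Kiefer–Wolfowitz theorem [4] controls prediction variances by maximizing a determinant. Madan et al. [5] analyze local search for the discrete problem, and our Lemma 1 is a version of that argument with costs. Allen-Zhu et al. [6] and Lau and Zhou [7] round fractional designs offline. More recently, Mussmann [8] bounds the approximation ratio of myopic Bayesian design, and Lin and Schaposnik [9] place permanent sensors for one prescribed future target. In these works the criterion is known from the start.

Criteria that arrive over time lead to online covering [10, 11]. Alon et al. [10] give a polylogarithmic ratio for online set cover. They also observe that its unweighted version has ratio $O(\sqrt n)$ on $n$ elements, however many sets there are. Elad, Kale and Naor [12] obtain a ratio logarithmic in the number of variables for fractional covering semidefinite programs, and they study randomized rounding. Grigorescu et al. [13] add predictions.

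For $N=1$, our theorem gives a matrix counterpart of the square-root bound, with costs and convex losses, at the price of the slack and the additive term. To our knowledge, this bound and the sharp joint dependence on $M$, $N$ and $r$ are new.

Several ingredients come from earlier work. Multiplicative updates and halving adversaries are standard in online covering. The matrix square-root regularizer, and the stability estimate in Lemma 3, are due to Allen-Zhu, Liao and Orecchia [14]. Our rounding rule is a barrier argument in the tradition of Batson, Spielman and Srivastava [15] and of online row sampling [16].

## 3 Methodology

We first define the problem. We then describe the three components of the policy and analyze their combination.

### 3.1 Problem Statement

In the rank-$r$ model of [1], appliance $j$ in home $i$ consumes

$$E_{ijt}=\langle h_i,a_j,s_t\rangle=h_i^\top\theta_{jt},\qquad \theta_{jt}=a_j\circ s_t,$$

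in month $t$. We use only the form $h_i^\top\theta_{jt}$. The home factors $h_i\in\mathbb R^r$ are assumed known, in any basis. For example, a noise-free matrix of past bills determines them up to a change of basis if it has rank $r$.

A sensor is a pair $e=(i,j)$. Let $\mathcal P$ be the set of all $MN$ sensors, and $\mathcal P_j$ those of appliance $j$. Sensor $e$ has a cost $c_e\in(0,c_{\max}]$ and an information matrix $J_e=h_ih_i^\top/\sigma_e^2$, where $\sigma_e^2$ is its noise variance. Our upper bounds hold for arbitrary positive semidefinite $r\times r$ matrices $J_e$.

For weights $w\in\mathbb R_+^{\mathcal P}$, write

$$c(w)=\sum_ec_ew_e,\qquad X_j(w)=\sum_{e\in\mathcal P_j}w_eJ_e,\qquad X(w)=\operatorname{diag}\big(X_1(w),\dots,X_N(w)\big).$$

Sets are identified with their indicator vectors. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\preceq$ is the semidefinite order.

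**• Monthly forecasts.** At the start of month $t$, a *loss* $f_t$ is announced. It is a continuous convex function from block-diagonal positive semidefinite matrices to $[0,\infty)$, and it is nonincreasing under $\preceq$. The sequence of losses is arbitrary.

**• Sensor installation.** The policy then chooses a set $S_t\supseteq S_{t-1}$. It is charged the loss $f_t((1+\varepsilon)X(S_t))$, where $\varepsilon\in(0,1]$ is the *slack*. The slack amounts to dividing its noise variances by $1+\varepsilon$.

**• Benchmark.** The planner knows all losses and has no slack:

$$\mathrm{OPT}_T=\min_{S\subseteq\mathcal P}\Big\{c(S)+\sum_{t\le T}f_t(X(S))\Big\}.$$

The planner gains nothing by delaying an installation, so this is also the optimum over schedules.

Our main example is the *Mean RMSE*, a Bayesian form of the metric in [1]. The noise is independent and Gaussian, and the forecast is a Gaussian prior on $(\theta_{1t},\dots,\theta_{Nt})$ with covariance $\Sigma_t$. The posterior covariance after the month's readings, and the loss, are

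$$P_t(X)=\Sigma_t^{1/2}\big(I+\Sigma_t^{1/2}X\Sigma_t^{1/2}\big)^{-1}\Sigma_t^{1/2},\qquad f_t(X)=\frac1N\sum_j\Big(\frac1M\sum_ih_i^\top[P_t(X)]_{jj}h_i\Big)^{1/2}. \tag{1}$$

Each nonzero radicand has the form $\operatorname{tr}(V^\top Q^{-1}V)$, with $Q$ affine and nondecreasing in $X$. Its reciprocal equals $\min\{\operatorname{tr}(W^\top QW):\langle W,V\rangle=1\}$, which is concave and nondecreasing. Hence (1) is a loss. Also $f_t(X)\le\sqrt{1+\varepsilon}\,f_t((1+\varepsilon)X)$, so the slack changes the RMSE by a factor of at most $\sqrt{1+\varepsilon}$.

Nonlinear models are covered too. Let $\Theta_t$ be a nonempty compact set of parameters, such as those with bounded nonnegative factors $a_j,s_t$. For $\kappa>0$,

$$\max_{\theta,\theta'\in\Theta_t}\ \sum_j(\theta_j-\theta_j')^\top\Big(\sum_ih_ih_i^\top-\kappa X_j\Big)(\theta_j-\theta_j')$$

is a loss. It bounds the disagreement of two models over all homes in terms of their disagreement on the sensors. Finally, $\max\{0,\lambda_{\max}(B_t-X)\}$ is a loss that expresses the covering constraint $X\succeq B_t$.

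In describing and analyzing the policy, we divide costs and losses by $c_{\max}$, so that $c_e\le1$. We put $\delta=\varepsilon/5$ and $L=\log_2(2N)$, so that $\rho=L+\min\{\log_2M,\sqrt{rL}\}$.

### 3.2 Core Sensors

A small set of sensors makes every remaining sensor weak relative to its cost. Below, $C^+$ denotes the pseudoinverse.

**Lemma 1.** *Let $F\subseteq\mathcal P_j$ and $0<\gamma\le1$. There is a set $U\subseteq F$ with $c(U)\le4r/\gamma$ such that the range of $C=X_j(U)$ contains that of every $J_e$ with $e\in F$, and*

$$\langle C^+,J_e\rangle\le\gamma c_e\qquad(e\in F\setminus U).$$

We call $U$ a *$\gamma$-core* of $F$. Detailed proofs of all numbered statements are in the Supplementary.

Cores explain the square root in $\rho$. Take one appliance and a planner with budget $b$. A core of cost $O(\alpha b)$ leaves the rest of the planner's information with trace at most $r/\alpha$ relative to the core. We will learn this remainder with $O_\varepsilon(r/\alpha)$ further purchases of cost $b$ each. The two costs balance at $\alpha=\sqrt r$.

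### 3.3 Installation by Uncertainty

The policy places fractional *orders*. Let $z_e$ be the total amount ordered of sensor $e$. It never decreases, and it may exceed one. An installer turns these orders into whole sensors.

The installer first installs a $\frac14$-core of every $\mathcal P_j$. With $S$ the installed set, it maintains the surplus matrices

$$D_j=X_j(S)-\delta^{-1}\sum_{e\in\mathcal P_j\setminus S}z_eJ_e.$$

We restrict block $j$ throughout to the range of $X_j(\mathcal P_j)$, so $D_j$ is initially positive definite.

**Algorithm 1 (Installer).** Process each order one coordinate at a time, raising $z_e$ continuously. If $e\in\mathcal P_j\setminus S$ is being raised, install it as soon as

$$z_e\ge1\quad\text{or}\quad\langle D_j^{-1},J_e\rangle\ge c_e.$$

The second test compares an uncertainty score with a price. The score is computed after subtracting the information that has been ordered but not installed.

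**Lemma 2.** *After every order, all sensors with $z_e\ge1$ are installed, and*

$$\sum_{e\in\mathcal P_j\setminus S}z_eJ_e\preceq\delta X_j(S)\ \text{ for all }j,\qquad c(S)\le16Nr+\frac{4c(z)}\delta. \tag{2}$$

### 3.4 Competitive Collaborative Sensing

The policy does not know how the planner divides its budget among appliances. It therefore runs a team of *agents*. An agent $a$ belongs to one appliance $j$ and has:

- a core $U_a\subseteq\mathcal P_j$, with matrix $C_a=X_j(U_a)$;
- a pool $R_a\subseteq\mathcal P_j\setminus U_a$ and a scale $b_a>0$;
- a level $\mu_a\in(0,1]$;
- a proposal $y_a\in[0,1]^{R_a}$ with $c(y_a)\le b_a$, initially zero.

Write $Z_a=C_a+X_j(y_a)$. The agent is *saturated* if $\mu_a=1$. The team depends on a parameter $\alpha\ge1$ and a budget $B\ge Nr/\alpha$.

**• Many homes: $\log_2M>\sqrt{rL}$.** Put $\alpha=\max\{1,\sqrt{r/L}\}$. For each appliance $j$ and each $d=0,\dots,\lceil\log_2N\rceil$, create an agent $(j,d)$ with scale $b_d=2^dB/N$ and initial level $4^{-d}$. Its core $U_{j,d}$ is an $r/(\alpha b_d)$-core of $\mathcal P_j\setminus\bigcup_{d'<d}U_{j,d'}$. Its pool is $\mathcal P_j\setminus\bigcup_{d'\le d}U_{j,d'}$.

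**• Few homes: $\log_2M\le\sqrt{rL}$.** Put $\alpha=1$. For each sensor $e$, create an agent with core $\{e\}$, empty pool, scale $c_e$ and initial level $1/(MN)$. This case is the usual multiplicative update.

In both cases the cores are pairwise disjoint, and at the initial levels

$$c(U_a)\le4\alpha b_a,\qquad\sum_a\mu_ac(U_a)\le8\alpha B. \tag{3}$$

The agents run on an internal clock $\tau$ and observe a block-diagonal matrix $\Gamma(\tau)\succeq0$, the marginal value of information. An agent's *epoch* ends when the integral of $\langle\Gamma_j,Z_a\rangle$ over that epoch reaches $b_a$.

The agent then revises its proposal. Working on the range of $C_a$, put

$$\hat Z(y)=I+C_a^{-1/2}X_j(y)C_a^{-1/2},\qquad\hat\Gamma=\frac\delta{b_a}\,C_a^{1/2}\Big(\int_{\rm epoch}\Gamma_j\,d\tau\Big)C_a^{1/2}.$$

The new proposal solves the convex program

$$\min\Big\{\big\langle\hat Z(y_a)^{-1/2}-\hat\Gamma,\ \hat Z(y)\big\rangle-2\operatorname{tr}\hat Z(y)^{1/2}\ :\ y\in[0,1]^{R_a\setminus S},\ c(y)\le b_a\Big\}. \tag{4}$$

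The regret of this update depends on the trace of the comparator. It does not depend on the size of the pool.

**Lemma 3.** *Let $\mathcal K_1,\dots,\mathcal K_m$ be compact convex sets of positive semidefinite matrices. Let $Y_1=0$ and $Z_n=I+Y_n$. Suppose that $\Gamma_n\succeq0$, that $\langle\Gamma_n,Z_n\rangle\le\delta$, and that for $n<m$ the matrix $Y_{n+1}$ minimizes*

$$\langle Z_n^{-1/2}-\Gamma_n,\,I+Y\rangle-2\operatorname{tr}(I+Y)^{1/2}$$

*over $Y\in\mathcal K_{n+1}$. Then for all $Y_n^*\in\mathcal K_n$ with $Y_1^*\succeq\dots\succeq Y_m^*$,*

$$\sum_n\langle\Gamma_n,Y_n^*-Y_n\rangle\le\operatorname{tr}Y_1^*+2\delta\sum_n\langle\Gamma_n,Z_n\rangle.$$

It remains to choose the budget. Let

$$O_t=\min_{w\in[0,1]^{\mathcal P}}\Big\{c(w)+\sum_{u\le t}f_u(X(w))\Big\}.$$

This quantity is known in month $t$, is nondecreasing in $t$, and is at most $\mathrm{OPT}_t$. Put $B_p=\delta^{-p}Nr/\alpha$. Month $t$ belongs to *phase* $p$ if $p\ge0$ is the least integer with $O_t\le\delta B_p$.

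**Algorithm 2 (Competitive Collaborative Sensing).** Start the installer. In each month $t$:

1. If a new phase $p$ begins, replace the team by a new one with budget $B_p$. Order $\mu_a\mathbf 1_{U_a}$ for each new agent. Keep $S$ and $z$.
2. Run the clock for $\lambda=12\rho/\delta$ time units. Let $-\Gamma$ be a subgradient of $f_t$ at $(1+\varepsilon)X(S)$, recomputed whenever $S$ changes.
3. Whenever an agent $a$ ends an epoch, pause the clock and do the following. Ties are processed one agent at a time.
   - Replace $\mu_a$ by $\min\{1,2^{1/\alpha}\mu_a\}$, and order the increase on every sensor of $U_a$.
   - Replace $y_a$ by a solution of (4), and order $\mu_ay_a$.
4. When the clock stops, set $S_t=S$.

The subgradient exists because $X(S)$ is positive definite on the restricted blocks. Monotonicity of $f_t$ gives $\Gamma\succeq0$. Within a month, $\Gamma$ takes finitely many values and every $Z_a$ is bounded, so only finitely many epochs end.

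### 3.5 Competitive Analysis

The next lemma relates both spending and regret to a single quantity.

**Lemma 4.** *Consider any initial part of a phase with budget $B$. Take all integrals over this part, and let $G=\int\langle\Gamma,X(S)\rangle\,d\tau$.*

*(a) The orders placed in this part cost at most $8\alpha B+24G$.*

*(b) Every $w^*\in[0,1]^{\mathcal P}$ with $c(w^*)\le B$ satisfies*

$$\int\langle\Gamma,X(w^*)\rangle\,d\tau\le(1+4\delta)G+\frac{6\rho}\delta\,c(w^*).$$

**Theorem 5.** *There is an absolute constant $C$ such that, in the model of Section 3.1, for every sequence of losses and every $T$, Algorithm 2 satisfies*

$$\sum_{t\le T}f_t\big((1+\varepsilon)X(S_t)\big)\le(1+\varepsilon)\,\mathrm{OPT}_T,\qquad c(S_T)\le C\Big(\frac{\rho\,\mathrm{OPT}_T}{\varepsilon^3}+\frac{Nr\,c_{\max}}\varepsilon\Big).$$

*Proof sketch.* Consider the case of many homes. For each appliance, take the agent whose scale matches the planner's spending. Per unit of that spending, raising the agent to saturation causes regret $O(\alpha L)$, and learning its proposal causes regret $O_\varepsilon(r/\alpha)$. The agent keeps learning while its level rises, so the second term is paid only once. The sum is of order $L+\sqrt{rL}$. Convexity turns this regret bound into a bound on loss. The slack leaves a term $\delta G$, which pays for the orders, and Lemma 2 converts orders into sensors. ∎

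A *target* consists of a loss $g_t$ and a number $v_t$. A set $S$ *meets* it if $g_t(X(S))\le v_t$. It meets the target *with slack* if $g_t((1+\varepsilon)X(S))\le v_t$.

**Corollary 6.** *In the model of Section 3.1, there are deterministic policies with the following guarantees.*

*(a) Suppose targets are announced monthly and some set $S^*$, unknown to the policy, meets them all. The policy meets each target with slack in its month, at total cost $O_\varepsilon(\rho\,c(S^*)+Nr\,c_{\max})$.*

*(b) Suppose $B,V>0$ are given, and some set of cost at most $B$ has accumulated loss at most $V$. The policy has accumulated loss, with slack, at most $(1+\varepsilon)^2V$, at cost $O_\varepsilon(\rho B+Nr\,c_{\max})$.*

## 4 Worst-Case Evaluation

All hard instances in this section have unit costs, unit noise variances and Mean RMSE targets. The forecast is $\theta_{jt}=\xi_tu_{jt}$, where the vectors $u_{jt}$ are announced and $\xi_t$ is a Gaussian intensity of variance one. The loss (1) is then a constant multiple of $(1+\sum_ju_{jt}^\top X_ju_{jt})^{-1/2}$. A Mean RMSE target can therefore express the condition

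$$\sum_{(i,j)\in S}(h_i^\top u_{jt})^2\ge k. \tag{5}$$

Meeting it with slack requires the left side to be at least $k/2$.

### 4.1 Baseline Policies

**• Myopic uncertainty.** This policy installs the pair of largest predictive variance until the month's target is met. Take $N=1$, $k$ homes with the all-ones factor, and, for each coordinate $p$, $k$ homes with factor $2\mathbf e_p$. In month $t\le r$, announce (5) with $u_{1t}=\mathbf e_t$. The policy always prefers the homes with factor $2\mathbf e_t$, so it installs at least $rk/8$ sensors. The first $k$ homes meet all targets, and Corollary 6 uses $O_\varepsilon(k\sqrt r+r)$ sensors.

**• No forecast.** A set chosen before the target is announced must serve every target that the planner could meet.

**Proposition 7.** *For every $B\ge c_{\max}$ there is a set $U$ of cost at most $4NrB/\varepsilon$ such that $X(S)\preceq(1+\varepsilon)X(U)$ whenever $c(S)\le B$. Conversely, if $M\ge kr$, there is a unit-cost instance in which any set that meets, with slack, every target attainable by $k$ sensors has at least $Nrk/2$ sensors.*

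### 4.2 Lower Bounds for All Policies

**Theorem 8.** *Let $k$ be an integer with $1\le k\le\sqrt M$. The following hold for suitable home factors in $\{0,1\}^r$, unit costs and Mean RMSE targets.*

*(a) There is a distribution over target sequences, each met by some $k$ sensors, on which every randomized policy that always meets the targets with slack installs at least $k\rho/80$ sensors in expectation.*

*(b) If $r\le M$, every deterministic policy that meets the targets with slack can be forced to install $Nr$ sensors on a sequence that one sensor meets.*

*Hence, for $r\le M$ and fixed $\varepsilon$, the optimal worst-case number of sensors for deterministic policies, over instances and sequences that $k$ sensors can meet, is $\Theta_\varepsilon(Nr+k\rho)$.*

When $r\ge L$, the instances in (a) have the form $\theta_{jt}=a_j\circ s_t$ with binary appliance factors. Inserting months without targets shows that a forecast window of any fixed length obeys the same lower bounds.

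## 5 Discussions

The results have several limitations.

**• Known home factors.** We do not analyze errors in the factors learned from bills.

**• Past readings.** A forecast may depend on the readings that the policy has collected, since Theorem 5 holds for every sequence of losses. The planner is then scored on those same losses. It is not credited with the different readings that it would have collected. Some restriction of this kind is necessary, because a loss evaluated on the previous month's sensors leads to Proposition 7.

**• Small budgets.** The additive term is of order $r$ sensors per appliance. The theorem is most informative when noise makes a larger deployment necessary. We do not know whether randomization can reduce this term.

**• Computation and constants.** The policy uses subgradients, convex programs and a local search for cores. We give no running-time bound or experiments, and we have not optimized the dependence on $\varepsilon$.

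## 6 Conclusion

With known home factors, convex monthly losses and a fixed slack, the optimal competitive ratio for irrevocable sensor deployment has order $\log(2N)+\min\{\log M,\sqrt{r\log(2N)}\}$, up to an additive $O(r)$ sensors per appliance. One deterministic policy attains it for arbitrary costs. Low rank thus limits the price of not knowing future seasons, however many homes there are.

## Supplementary

We use three elementary inequalities. For $K\succeq0$, we have $\det(I+K)\ge1+\operatorname{tr}K$ and $\ln\det(I+K)\le\operatorname{tr}K$. For $0\preceq K\preceq I$, we have $\det(I-K)\ge1-\operatorname{tr}K$.

### Proof of Lemma 1

Work on the range of $X_j(F)$. If it is zero, take $U=\emptyset$. Otherwise let $U\subseteq F$ maximize

$$\ln\det X_j(U)-\tfrac\gamma2c(U).$$

A local maximum of finite value, under single insertions and deletions, suffices. Then $C=X_j(U)$ is positive definite. Put $K_e=C^{-1/2}J_eC^{-1/2}$.

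For $e\in F\setminus U$, comparison with $U\cup\{e\}$ gives

$$1+\operatorname{tr}K_e\le\det(I+K_e)\le\exp(\gamma c_e/2)\le1+\gamma c_e.$$

This is the required inequality. For $e\in U$, comparison with $U\setminus\{e\}$ gives

$$1-\operatorname{tr}K_e\le\det(I-K_e)\le\exp(-\gamma c_e/2)\le1-\gamma c_e/4.$$

Since $\sum_{e\in U}\operatorname{tr}K_e\le r$, it follows that $c(U)\le4r/\gamma$. ∎

### Proof of Lemma 2

The first assertion is part of the installation rule. Let $S_0$ be the initial set, so $c(S_0)\le16Nr$. Put $\Phi=\sum_j\ln\det D_j$.

While an uninstalled sensor $e\in\mathcal P_j$ is being raised,

$$\frac{d\Phi}{dz_e}=-\frac{\langle D_j^{-1},J_e\rangle}\delta\ge-\frac{c_e}\delta.$$

So $\det D_j$ cannot reach zero, and $D_j$ remains positive definite by continuity. Installing $e$ increases $D_j$ by at least $J_e$. Orders for installed sensors do not change $D_j$. Thus $D_j\succ0$ at all times, which is the matrix inequality in (2).

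Let $b=c(S\setminus S_0)$. Sensors installed because $z_e\ge1$ cost at most $c(z)$ in total. Every other installation raises $\Phi$ by at least $\ln(1+c_e)\ge c_e\ln2$. The total change in $\Phi$ is therefore at least

$$(b-c(z))\ln2-c(z)/\delta.$$

On the other hand, $D_j\preceq X_j(S)$ and the initial sets are $\frac14$-cores. So the total change is at most

$$\sum_j\big\langle X_j(S_0)^{-1},X_j(S\setminus S_0)\big\rangle\le b/4.$$

Hence $(\ln2-\frac14)b\le(\ln2+1/\delta)c(z)$, which gives $b\le4c(z)/\delta$. ∎

### Proof of Lemma 3

Let $r'$ be the size of the matrices. For $Q\succ0$ and $Z\succeq0$, define $\Psi(Q,Z)=\langle Q,Z\rangle+\operatorname{tr}Q^{-1}$. Expanding $\|Q^{1/2}Z^{1/2}-Q^{-1/2}\|_F^2\ge0$ gives

$$\Psi(Q,Z)\ge2\operatorname{tr}Z^{1/2}. \tag{6}$$

Put $Z_n^*=I+Y_n^*$, $Q_n=Z_n^{-1/2}-\Gamma_n$ and $\Psi_n=\Psi(Z_n^{-1/2},Z_n^*)$. Then $\Psi_1=2r'+\operatorname{tr}Y_1^*$.

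*Gradient step.* Let $K=Z_n^{1/4}\Gamma_nZ_n^{1/4}\succeq0$. Since $Z_n\succeq I$,

$$\operatorname{tr}K=\langle\Gamma_n,Z_n^{1/2}\rangle\le\langle\Gamma_n,Z_n\rangle\le\delta.$$

Thus $Q_n=Z_n^{-1/4}(I-K)Z_n^{-1/4}$ is positive definite, and $(I-K)^{-1}\preceq I+(1+2\delta)K$. It follows that

$$\operatorname{tr}Q_n^{-1}\le\operatorname{tr}Z_n^{1/2}+(1+2\delta)\langle\Gamma_n,Z_n\rangle,$$

and therefore

$$\Psi(Q_n,Z_n^*)\le\Psi_n-\langle\Gamma_n,Y_n^*-Y_n\rangle+2\delta\langle\Gamma_n,Z_n\rangle. \tag{7}$$

*Projection step.* For $n<m$, first-order optimality of $Y_{n+1}$ gives

$$\big\langle Q_n-Z_{n+1}^{-1/2},\ Z_{n+1}^*-Z_{n+1}\big\rangle\ge0.$$

Rearrange, apply (6), and then use $Z_{n+1}^*\preceq Z_n^*$:

$$\Psi_{n+1}\le\langle Q_n,Z_{n+1}^*\rangle+2\operatorname{tr}Z_{n+1}^{1/2}-\langle Q_n,Z_{n+1}\rangle\le\Psi(Q_n,Z_{n+1}^*)\le\Psi(Q_n,Z_n^*).$$

Hence (7) telescopes. Finally, $\Psi(Q_m,Z_m^*)\ge2r'$ by (6), and the lemma follows. ∎

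### Proof of Lemma 4

**(a)** The initial orders cost at most $8\alpha B$ by (3). Suppose agent $a$ completes an epoch at level $\mu$. Since $2^{1/\alpha}-1\le1/\alpha$, the increase on its core costs at most $4\mu b_a$. The order for its new proposal costs at most $2\mu b_a$. Together they cost at most

$$6\mu b_a=6\int_{\rm epoch}\langle\Gamma_j,\mu Z_a\rangle\,d\tau.$$

It therefore suffices to show that, while the clock runs,

$$\sum_{a\text{ of appliance }j}\mu_aZ_a\preceq4X_j(S). \tag{8}$$

Consider the weight of a sensor $e$ on the left side. The cores are disjoint, so they contribute at most one. A proposal can contain $e$ only if $e$ was uninstalled when the proposal was made, and then $z_e<1$. Just before the last such proposal, all earlier ones had thus contributed less than one in total. The last contributes at most one. So the weight of $e$ is at most three.

The weight of $e$ is also at most $z_e$, because all of it has been ordered. Use the first bound on $S$, and the second bound with (2) outside $S$. The left side of (8) is then at most $(3+\delta)X_j(S)$.

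**(b), few homes.** The sensor of a saturated agent is installed. Hence

$$X_j(w^*)\preceq X_j(S)+\sum_{e\in\mathcal P_j:\ \mu_e<1}w_e^*J_e.$$

Each agent has at most $\lceil\log_2(MN)\rceil\le\rho$ unsaturated epochs. In each of them, the integral of $\langle\Gamma_j,J_e\rangle$ is at most $c_e$. Integrating gives the bound $G+\rho\,c(w^*)$.

**(b), many homes.** Fix an appliance $j$. Let $\beta$ be the cost of $w^*$ on $\mathcal P_j$, and put $G_j=\int\langle\Gamma_j,X_j(S)\rangle\,d\tau$. Let $d^*$ be the least index with $b_{d^*}\ge\beta$. It exists because the largest scale is at least $B$. Write $a=(j,d^*)$.

*Step 1: unsaturated agents.* Define

$$H=\sum_{d\le d^*}\int_{\{\mu_{j,d}<1\}}\langle\Gamma_j,Z_{j,d}\rangle\,d\tau.$$

Agent $(j,d)$ has at most $\lceil2\alpha d\rceil\le3\alpha d$ unsaturated epochs. If $d^*=0$, then $H=0$. Otherwise $b_{d^*}<2\beta$ and $d^*\le L$. In both cases

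$$H\le\sum_{d\le d^*}3\alpha d\,b_d\le12\alpha L\beta. \tag{9}$$

*Step 2: the proposal of $a$.* Let $S^a$ be the installed set at the time when the current proposal of $a$ was chosen. Put

$$Y=X_j(y_a),\qquad Y^*=\sum_{e\in R_a\setminus S^a}w_e^*J_e.$$

Both matrices are constant during each epoch of $a$, and $Y^*$ is nonincreasing from one epoch to the next. The weights defining $Y^*$ are feasible in the program that chose $y_a$, since $\beta\le b_a$. By Lemma 1, $\langle C_a^+,Y^*\rangle\le r\beta/(\alpha b_a)$.

Apply Lemma 3 to the normalized matrices in (4), including the last, possibly incomplete, epoch. Multiplying by $b_a/\delta$ gives

$$\int\langle\Gamma_j,Y^*-Y\rangle\,d\tau\le\frac{r\beta}{\alpha\delta}+2\delta\int\langle\Gamma_j,Z_a\rangle\,d\tau. \tag{10}$$

If $C_a=0$, then $Y=Y^*=0$ and (10) is trivial.

*Step 3: comparison with the installed sensors.* Let

$$W=(S^a\cap\mathcal P_j)\cup\bigcup_{d\le d^*}U_{j,d}.$$

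This set is the complement of $R_a\setminus S^a$ in $\mathcal P_j$. Hence $X_j(w^*)\preceq X_j(W)+Y^*$, and all entries of $\mathbf 1_W+y_a$ are at most one.

Remove from $\mathbf 1_W+y_a$ the cores of the unsaturated agents $(j,d)$ with $d\le d^*$. If $a$ is unsaturated, remove $y_a$ too. The remaining vector is at most one on $S$. It is at most $z$ outside $S$, because $S^a\subseteq S$ and saturated agents have ordered their cores and proposals in full. By (2),

$$X_j(w^*)\preceq(Y^*-Y)+(1+\delta)X_j(S)+\sum_{d\le d^*:\ \mu_{j,d}<1}Z_{j,d}. \tag{11}$$

The same argument gives $Z_a\preceq(1+\delta)X_j(S)$ whenever $a$ is saturated. Thus

$$\int\langle\Gamma_j,Z_a\rangle\,d\tau\le(1+\delta)G_j+H. \tag{12}$$

*Step 4: summation.* Integrate (11) against $\Gamma_j$, and apply (10) and (12):

$$\int\langle\Gamma_j,X_j(w^*)\rangle\,d\tau\le(1+2\delta)\big((1+\delta)G_j+H\big)+\frac{r\beta}{\alpha\delta}.$$

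We have $r/\alpha\le\alpha L\le\rho$ and $\delta\le1/5$. By (9), the right side is at most

$$(1+4\delta)G_j+(24+1/\delta)\rho\beta\le(1+4\delta)G_j+6\rho\beta/\delta.$$

Summing over $j$ proves (b). ∎

### Proof of Theorem 5

Write $F_t=f_t((1+\varepsilon)X(S_t))$. At every clock time in month $t$, monotonicity and the subgradient inequality give

$$F_t\le f_t\big((1+\varepsilon)X(S)\big)\le f_t(X(w^*))+\big\langle\Gamma,\ X(w^*)-(1+5\delta)X(S)\big\rangle$$

for every $w^*\in[0,1]^{\mathcal P}$.

Let $T_p$ be the set of months up to $T$ in phase $p$, and let $G^{(p)}$ be the corresponding value of $G$. Integrate over these months, apply Lemma 4(b), and divide by $\lambda=12\rho/\delta$. Whenever $c(w^*)\le B_p$, we obtain

$$\sum_{t\in T_p}F_t+\frac\delta\lambda G^{(p)}\le\sum_{t\in T_p}f_t(X(w^*))+\frac{c(w^*)}2. \tag{13}$$

Let $P$ be the phase of month $T$. A minimizer defining $O_T$ costs at most $\delta B_P$, which equals $B_{P-1}$ if $P\ge1$. It can therefore be used in (13) for phase $P$ and, if it exists, phase $P-1$. These right sides sum to at most $O_T$.

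For each nonempty phase $p\le P-2$, use the minimizer defining $O_t$ at the last month of that phase. The right side of (13) is then at most $\delta B_p$. If such phases exist, then $O_T>\delta B_{P-1}$, so

$$\sum_{p\le P-2}\delta B_p\le\frac{\delta^2B_{P-1}}{1-\delta}\le2\delta O_T.$$

Adding all phases gives

$$\sum_{t\le T}F_t+\frac\delta\lambda\sum_pG^{(p)}\le(1+2\delta)O_T.$$

Both terms on the left are nonnegative, and $O_T\le\mathrm{OPT}_T$. This proves the bound on loss. It also gives $\sum_pG^{(p)}\le24\rho O_T/\delta^2$.

Next, $\sum_{p\le P}B_p\le2B_P\le2Nr/\alpha+2O_T/\delta^2$, and $\alpha\le\rho$. By Lemma 4(a),

$$c(z)\le8\alpha\sum_{p\le P}B_p+24\sum_pG^{(p)}\le16Nr+\frac{592\,\rho\,O_T}{\delta^2}.$$

Lemma 2 now gives $c(S_T)=O(Nr/\varepsilon+\rho\,\mathrm{OPT}_T/\varepsilon^3)$. Undoing the normalization by $c_{\max}$ completes the proof. ∎

### Proof of Corollary 6

(a) Use $f_t=\kappa_t\max\{0,g_t-v_t\}$. There are finitely many sets $S$, so we can choose $\kappa_t>0$ such that every value $f_t((1+\varepsilon)X(S))$ is either zero or greater than $2c(\mathcal P)$. We have $\mathrm{OPT}_T\le c(S^*)\le c(\mathcal P)$. By Theorem 5, the policy's accumulated loss is at most $2c(\mathcal P)$, so every monthly loss is zero. The cost bound follows from the same theorem.

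(b) Multiply all losses by $B/(\varepsilon V)$. The resulting optimum is at most $B(1+1/\varepsilon)$. Apply Theorem 5 and undo the scaling. ∎

### Proof of Proposition 7

Normalize $c_{\max}=1$, and let $U$ be the union of $(\varepsilon/B)$-cores of the sets $\mathcal P_j$. Then $c(U)\le4NrB/\varepsilon$. If $c(S)\le B$, Lemma 1 gives $\langle X_j(U)^+,X_j(S\setminus U)\rangle\le\varepsilon$. Together with the range condition, this implies $X_j(S\setminus U)\preceq\varepsilon X_j(U)$. Hence $X(S)\preceq(1+\varepsilon)X(U)$.

For the converse, take $k$ homes with factor $\mathbf e_p$ for each $p\le r$, and give all other homes the zero factor. For each pair $(j,p)$, consider (5) with vector $\mathbf e_p$ for appliance $j$ and zero for the others. Each of these $Nr$ targets is met by $k$ sensors. Meeting one with slack takes at least $k/2$ sensors, and no sensor contributes to two of them. ∎

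### Proof of Theorem 8

**(a)** Put $\ell=\lfloor L\rfloor$ and $x=\min\{\log_2(M/k),\sqrt{r\ell}\}$. Since $\ell\ge L/2$ and $k\le\sqrt M$, we have $\rho\le2\ell+2x$. We construct a sequence of $n=q\ell$ months, where $q=2^\omega$ for an integer $\omega\ge0$.

*Homes, if $x\ge2\ell$.* Let $q$ be the largest power of two with $2q\ell\le x$. Then

$$n>x/4,\qquad nq\le r,\qquad k2^{n+\omega}\le k2^{2n}\le M.$$

Label $nq$ coordinates by pairs $(t,\pi)$, with $1\le t\le n$ and $\pi\in\{0,1\}^\omega$. For each string $\beta\in\{0,1\}^{n+\omega}$, create $k$ homes whose factor is one exactly on the coordinates

$$(t,\ \beta_{t+1}\cdots\beta_{t+\omega}),\qquad t=1,\dots,n.$$

Draw a string $\beta^*$ uniformly, and let $p_t$ be its coordinate for month $t$.

*Homes, if $x<2\ell$.* Put $\omega=0$, so $n=\ell$. Create $k$ homes with the all-ones factor. Let $p_1,\dots,p_n$ be any coordinates, chosen distinct if $r\ge\ell$.

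In both cases, the remaining homes have the zero factor. Also $n\ge\max\{\ell,x/4\}$, so $\rho\le10n$.

*Appliances.* Label $2^{\ell-1}\le N$ appliances by the strings of $\ell-1$ bits. Draw one of them, $j^*$, uniformly and independently. Put $\nu(t)=\lfloor(t-1)/q\rfloor$. Let $\mathcal A_t$ be the set of labeled appliances that agree with $j^*$ in the first $\nu(t)$ bits.

*Targets.* In month $t$, announce (5) with $u_{jt}=\mathbf e_{p_t}$ for $j\in\mathcal A_t$ and $u_{jt}=0$ otherwise. Say that sensor $(i,j)$ *counts* in month $t$ if $j\in\mathcal A_t$ and coordinate $p_t$ of $h_i$ is one.

All targets are met by metering appliance $j^*$ in the $k$ homes of type $\beta^*$, or in the $k$ all-ones homes in the second case. If $r\ge L$, the $p_t$ are distinct. The forecasts then have the form $a_j\circ s_t$, with $s_t=\xi_t\mathbf e_{p_t}$ and $a_{j,p_t}=\mathbf 1[j\in\mathcal A_t]$.

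*Counting.* Consider a sensor installed in month $t_0$, treating initial installations as made in month one. Condition on the policy's random choices and on the targets up to $t_0$.

To count in month $t\ge t_0$, the sensor must match $\min\{t-t_0,\omega\}$ unrevealed bits of $\beta^*$. It must also match $\nu(t)-\nu(t_0)$ unrevealed bits of $j^*$. These bits are independent and uniform, and $\nu$ takes each value for $q$ months. So the expected number of months from $t_0$ on in which the sensor counts is at most

$$\sum_{t\ge t_0}\Big(2^{-(t-t_0)}+\frac1q\Big)2^{-(\nu(t)-\nu(t_0))}\le2+\frac1q\cdot2q=4.$$

In each of the $n$ months, at least $k/2$ installed sensors must count. Hence $4\,\mathbb E|S_n|\ge nk/2$, and $\mathbb E|S_n|\ge k\rho/80$.

**(b)** Take $r$ homes with factors $\mathbf e_1,\dots,\mathbf e_r$, and give the others the zero factor. There are $Nr$ sensors with nonzero information.

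While some of them are uninstalled, let $u_{jt}$ be the indicator vector of the homes $i\le r$ for which $(i,j)$ is uninstalled. Announce (5) with right side one. The policy must install at least one more of these sensors, so it eventually installs all $Nr$. Any one of them that was uninstalled just before the last target meets every target in the sequence.

The final assertion follows from (a), (b) and Corollary 6(a). ∎
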